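# A SHORT PROOF OF THE RISK BOUND FOR COMBINING ESTIMATES OF CONDITIONAL TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Theorem 1 in the supplement to Rolling, Yang, and Velez (2019), hereafter RYV, which bounds the risk of the TEEM$_{\rm A}$ estimator. The proof follows the logarithm of a single weight and averages over the covariates selected in each cell. It also improves the exponent $1/p$ of RYV to $2/p$, at the cost of an additive $1/n_2$, and needs no smoothness of the candidate estimators or the variance functions.

Section S1 states the algorithm and the theorem, and the Appendix contains the whole proof. Section S2 concerns a hypothesis. The first display of RYV's proof takes $\phi$ to be the density of a standardized treatment-control *difference*, as it is for Gaussian errors, and we do the same. If $\phi$ is only the density of the *individual* errors, their bound can fail. Section S2.1 gives a counterexample, and Section S2.2 gives weights that restore the bound.

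## S1. TEEM AND ITS RISK BOUND

The observations $(Y_i,T_i,\mathbf U_i)_{i=1}^n$ satisfy
$$Y_i=f_{T_i}(\mathbf U_i)+\sigma_{T_i}(\mathbf U_i)\,\varepsilon_i,\qquad T_i\in\{t,c\},\quad \mathbf U_i\in\mathcal U=[0,1]^p .$$
Given the labels $T_1,\dots,T_n$, the vectors $(\mathbf U_i,\varepsilon_i)$ are independent, and $\varepsilon_i$ has mean zero and variance one given $\mathbf U_i$. The target is $\Delta=f_t-f_c$. We write $\|g\|_2^2=\int g^2\,dP_{\mathbf U}$, where $P_{\mathbf U}$ is the marginal covariate distribution.

### S1.1 The TEEM$_{\rm A}$ Algorithm

The algorithm is that of RYV, with the weights written recursively. It joins the partition-and-match construction of Rolling and Yang (2014) to the mixing method of Yang (2001). All its random choices are uniform and use randomness independent of the data.

**Step 0.** Fix $\rho\in(0,1)$. Put $n_1=\lfloor\rho n+0.5\rfloor$ and $n_2=n-n_1$.

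**Step 1.** Reorder the sample by a random permutation $\pi$. The first $n_1$ observations form $\mathbf Z^{(1)}$ and the others form $\mathbf Z^{(2)}$.

**Step 2.** Let $n_{t_2},n_{c_2}$ be the group sizes in $\mathbf Z^{(2)}$, and let $n_2^*$ be the smaller one. Divide $\mathcal U$ into cubes of side $h$, where
$$\frac1h=\left\lfloor\left(\frac{\underline c\,n_2^*}{2\log n_2^*}\right)^{1/p}\right\rfloor\tag{1}$$
and $\underline c$ comes from Condition 1 below. From each cell in which $\mathbf Z^{(2)}$ has members of both groups, draw one member of each at random. Number these pairs $m=1,\dots,\widetilde n_2$ in the order of their treated members. Pair $m$ has indices $(m_t,m_c)$ and cell $\mathcal U_m$.

**Step 3.** Put $\widetilde\delta_m=Y_{m_t}-Y_{m_c}$.

**Step 4.** For $j=1,\dots,J$, apply candidate procedure $j$ to $\mathbf Z^{(1)}$, obtaining $\widehat\Delta_j$, $\hat\sigma_{t,j}$, and $\hat\sigma_{c,j}$. With $\phi$ a positive density of mean zero and variance one, put
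$$\hat s_{m,j}=\sqrt{\hat\sigma_{t,j}^2(\mathbf U_{m_t})+\hat\sigma_{c,j}^2(\mathbf U_{m_c})},\qquad g_{m,j}(y)=\frac1{\hat s_{m,j}}\,\phi\!\left(\frac{y-\widehat\Delta_j(\mathbf U_{m_t})}{\hat s_{m,j}}\right).$$

**Step 5.** Start from positive weights $W_{1,j}=\omega_j$ with sum one, and set
$$q_m=\sum_kW_{m,k}\,g_{m,k},\qquad W_{m+1,j}=W_{m,j}\,\frac{g_{m,j}(\widetilde\delta_m)}{q_m(\widetilde\delta_m)}.\tag{2}$$

**Step 6.** Put $\widetilde\Delta_m=\sum_jW_{m,j}\widehat\Delta_j$.

**Step 7.** Let $\widetilde{\widetilde\Delta}_\pi$ equal the constant $\widetilde\Delta_m(\mathbf U_{m_t})$ on $\mathcal U_m$, and zero on cells without a pair. If (1) does not define a positive integer, a case RYV leave unspecified, take $\widetilde{\widetilde\Delta}_\pi=0$.

**Step 8.** The estimator $\overline{\widehat\Delta}$ is the average of $\widetilde{\widetilde\Delta}_\pi$ over $P\ge1$ runs of Steps 1–7.

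### S1.2 Risk Bound for the TEEM$_{\rm A}$ Estimator

Given the labels, covariates, and selected pairs, $\widetilde\delta_m$ has mean and standard deviation
$$\mu_m=f_t(\mathbf U_{m_t})-f_c(\mathbf U_{m_c}),\qquad s_m=\sqrt{\sigma_t^2(\mathbf U_{m_t})+\sigma_c^2(\mathbf U_{m_c})}.$$

**Regularity Conditions**

1. *Covariates.* Given the labels, the covariates within each group are i.i.d. The two group densities, and hence the density of their mixture $P_{\mathbf U}$, lie between $\underline c>0$ and $\overline c<\infty$ on $\mathcal U$.

2. *Group sizes.* The number $n_t$ of treated observations satisfies $0<a<n_t/n<b<1$ for fixed $a,b$.

3. *Error distribution.*

   (a) Given the labels, covariates, and selected pairs, $(\widetilde\delta_m-\mu_m)/s_m$ has density $\phi$.

   (b) For every $s_0\in(0,1)$ and $M>0$ there is a constant $B_0$ such that, whenever $s_0\le s\le1/s_0$ and $|v|<M$,
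$$\int\phi(x)\log\frac{\phi(x)}{s^{-1}\phi((x-v)/s)}\,dx\le B_0\big[(1-s)^2+v^2\big].$$

4. *Boundedness.* We have $|f_t|,|f_c|\le A$ and $|\widehat\Delta_j|\le2A$. The functions $\sigma_t,\sigma_c,\hat\sigma_{t,j},\hat\sigma_{c,j}$ take values in $[\underline\sigma,\overline\sigma]\subset(0,\infty)$.

5. *Smoothness.* The first-order partial derivatives of $f_t$ and $f_c$ exist and are at most $L$ in absolute value.

Denote the total loss of candidate $j$ by
$$R_j=\|\sigma_t-\hat\sigma_{t,j}\|_2^2+\|\sigma_c-\hat\sigma_{c,j}\|_2^2+\|\Delta-\widehat\Delta_j\|_2^2 .$$

**Theorem 1.** *If Conditions 1–5 hold and $n_2\ge2$, then*
$$\mathbb E\|\Delta-\overline{\widehat\Delta}\|_2^2\le C\left\{\left(\frac{\log n_2}{n_2}\right)^{2/p}+\frac1{n_2}+\inf_j\left[\frac{\log n_2}{n_2}\log\frac1{\omega_j}+\mathbb ER_j\right]\right\}.\tag{3}$$
*For the given $\phi$, the constant $C$ depends only on $a,b,\underline c,\overline c,\underline\sigma,\overline\sigma,A,p$, and $L$.*

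The first two terms in braces sum to at most $3(\log n_2/n_2)^{1/p}$, so (3) implies the bound of RYV.

*Proof.* See the Appendix.

**Remarks**

1. Four parts of the original argument become unnecessary.

   - The joint-density calculations and the passage through Hellinger distance are replaced by the scalar inequality (A.2), applied to one update of one weight.
   - RYV compare each of the three candidate losses at the design points with its integral, using mean value and Lipschitz arguments. The single density bound (A.5) replaces all three comparisons. These were the source of both the exponent $1/p$ and the extra smoothness assumptions.
   - We multiply by $h^p$ instead of dividing by the random number $\widetilde n_2$, so we never condition on the event that every cell contains a pair.
   - Chebyshev's inequality replaces the exponential bound for hypergeometric tails.

2. The ingredients have precedents. Telescoping the logarithm of a weight is the one-step form of the idea of Barron (1987) used by Yang (2001) and RYV. It is familiar in sequential prediction (Cesa-Bianchi and Lugosi, 2006). The quadratics in (A.2) come from Catoni (2012). That Kullback–Leibler divergence controls a difference of means under variance bounds is known; Nishiyama and Sason (2020, Theorem 2) give the sharp form. Bounding the expected mass of empty cells is standard for partitioning estimates (Györfi et al., 2002, Chapter 4). The Appendix assumes none of these results. For later guarantees on other ways of combining treatment effect estimates, see Lan and Syrgkanis (2023) and Shi, Zhang, and Zhong (2023).

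3. RYV observe in their Remark 6 that their bound does not deliver the minimax rate $n^{-2/(2+p)}$ when $p>1$. The next corollary removes this restriction.

**Corollary 1.** *Under Conditions 1–5 with $\rho$ fixed, suppose that a candidate with fixed prior weight has $\mathbb ER_j=O(n^{-2/(2+p)})$. Then $\mathbb E\|\Delta-\overline{\widehat\Delta}\|_2^2=O(n^{-2/(2+p)})$, for every $p\ge1$.*

*Proof.* All the other terms in (3) are $o(n^{-2/(2+p)})$. ∎

## S2. THE ERROR DISTRIBUTION

In this section the $\varepsilon_i$ are i.i.d. with density $\phi$, independently of the labels and covariates, and Condition 3(a) is not assumed. The proof of Theorem 1 uses nothing from this section.

### S2.1 A Counterexample with Laplace Errors

#### S2.1.1 Setup

Let $\phi(x)=2^{-1/2}e^{-\sqrt2|x|}$. Condition 3(b) holds because its integral equals
$$\log s-1+\frac{\sqrt2|v|+e^{-\sqrt2|v|}}{s}\le\frac{(1-s)^2+v^2}{s}.$$
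Take $p=1$, uniform covariates, $n_t=\lfloor n/2\rfloor$, $f_t=f_c=0$, and $\sigma_t=\sigma_c=2^{-1/2}$. The $\widetilde\delta_m$ can then be regarded as an initial segment of an infinite i.i.d. sequence, independent of the design, with density $\frac12(1+2|y|)e^{-2|y|}$. Hence
$$\kappa:=\sqrt2\,\mathbb E|\widetilde\delta_1|=3\sqrt2/4>1 .$$
Choose $d>0$ with $\sqrt2\,d/\kappa<\kappa-1-\log\kappa$. Use two constant candidates with equal prior weights:
$$\widehat\Delta_1=0,\quad\hat\sigma_{t,1}=\hat\sigma_{c,1}=2^{-1/2};\qquad\widehat\Delta_2=d,\quad\hat\sigma_{t,2}=\hat\sigma_{c,2}=2^{-1/2}\kappa .$$
Every condition except 3(a) holds, as do the additional smoothness assumptions of RYV. Since $R_1=0$, the right side of their bound tends to zero.

#### S2.1.2 Results

The risk nevertheless tends to $d^2$. Indeed, $\log(W_{m,2}/W_{m,1})$ is a random walk whose increments have mean
$$\mathbb E\left[\sqrt2|\widetilde\delta_1|-\frac{\sqrt2}{\kappa}|\widetilde\delta_1-d|-\log\kappa\right]\ge\kappa-1-\log\kappa-\frac{\sqrt2\,d}{\kappa}>0 .$$
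The strong law gives $W_{m,1}\to0$ almost surely, so $\mathbb EW_{m,1}^2\to0$. The estimate on $\mathcal U_m$ is $d(1-W_{m,1})$. Whenever $h$ is defined, the empty-cell bound (A.7) therefore gives
$$\mathbb E\Big[\|d-\widetilde{\widetilde\Delta}_\pi\|_2^2\,\Big|\,n_2^*\Big]\le d^2\left[h\sum_{m=1}^{1/h}\mathbb EW_{m,1}^2+\frac2{(n_2^*)^2}\right].$$
The right side tends to zero as $n_2^*\to\infty$, and $n_2^*\to\infty$ in probability. Bounded convergence and convexity yield $\mathbb E\|d-\overline{\widehat\Delta}\|_2^2\to0$. Since $\Delta=0$, the claim follows. Thus Condition 3(a) cannot simply be omitted from either theorem.

### S2.2 TEEM with Convolution Weights

In Step 4, take $g_{m,j}$ instead to be the density of
$$\widehat\Delta_j(\mathbf U_{m_t})+\hat\sigma_{t,j}(\mathbf U_{m_t})\,\xi-\hat\sigma_{c,j}(\mathbf U_{m_c})\,\xi',$$
where $\xi,\xi'$ are independent with density $\phi$ and everything else is held fixed. For Gaussian $\phi$ this leaves the algorithm unchanged.

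**Corollary 2.** *For the errors of this section and these weights, (3) holds under Conditions 1, 2, 3(b), 4, and 5.*

*Proof.* The true density $g_m$ of $\widetilde\delta_m$ and the densities $g_{m,j}$ are positive and have the same means and variances as in the Appendix. Only (A.4) needs to be checked again. Kullback–Leibler divergence $D$ is additive over independent coordinates and cannot increase under a measurable map (Kullback and Leibler, 1951). Using the map $(x,x')\mapsto x-x'$, suppressing covariates, and identifying variables with their laws, we get
$$D(g_m\|g_{m,j})\le D(\mu_m+\sigma_t\xi\,\|\,\widehat\Delta_j+\hat\sigma_{t,j}\xi)+D(\sigma_c\xi'\,\|\,\hat\sigma_{c,j}\xi').$$
Condition 3(b), applied to each term, and (A.1) give the final bound in (A.4). ∎

## APPENDIX

### Proof of Theorem 1

By convexity it suffices to take $P=1$. Fix $j$. Write $D(g\|q)=\int g\log(g/q)$, and use $\lesssim$ for inequality up to a constant of the kind allowed in the theorem.

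Let $\mathbb E_0$ denote expectation given $\pi$, all labels, $\mathbf Z^{(1)}$, and the fitted candidates. This fixes $n_2^*$ and $R_j$. Until the last part of the proof, suppose that (1) defines $h$. Put
$$e_m=\widetilde\Delta_m(\mathbf U_{m_t})-\mu_m .$$
Both members of pair $m$ lie in $\mathcal U_m$, so Condition 5 gives
$$|\Delta(\mathbf u)-\mu_m|\le2pLh\qquad(\mathbf u\in\mathcal U_m).\tag{A.1}$$

*The weights.* For real $z$, the numbers $1\pm z+z^2/2$ are positive and have product $1+z^4/4\ge1$. Since $\log x\le x-1$, every $r>0$ satisfies
$$\log r\le\log\Big[r\Big(1+z+\frac{z^2}2\Big)\Big]+\log\Big(1-z+\frac{z^2}2\Big)\le(r-1)(1+z)+(r+1)\frac{z^2}2.\tag{A.2}$$

For $m\ge1$, let $\mathbb E_m$ condition further on all covariates, the selected pairs, and $\widetilde\delta_1,\dots,\widetilde\delta_{m-1}$. The pairs are disjoint, so $\widetilde\delta_m$ still has conditional density $g_m(y)=s_m^{-1}\phi((y-\mu_m)/s_m)$. The mixture $q_m$ is now fixed and has mean $\mu_m+e_m$. Each of $g_m,g_{m,1},\dots,g_{m,J}$ has mean in $[-2A,2A]$ and variance at most $2\overline\sigma^2$, so
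$$\int(y-\mu_m)^2\,[g_m(y)+q_m(y)]\,dy\le V:=16A^2+4\overline\sigma^2 .$$
In (A.2), take $r=q_m(y)/g_m(y)$ and $z=-e_m(y-\mu_m)/V$, and integrate against $g_m$. The result is
$$\int g_m\log\frac{q_m}{g_m}\le-\frac{e_m^2}{V}+\frac{e_m^2}{2V}=-\frac{e_m^2}{2V}.$$
By the update rule (2),
$$\mathbb E_m\log\frac1{W_{m+1,j}}\le\log\frac1{W_{m,j}}+D(g_m\|g_{m,j})-\frac{e_m^2}{2V}.$$
Iterate this under $\mathbb E_1$, which fixes $\widetilde n_2$, and then apply $\mathbb E_0$. As $W_{1,j}=\omega_j$ and no weight exceeds one,
$$\mathbb E_0\sum_me_m^2\le2V\Big[\log\frac1{\omega_j}+\mathbb E_0\sum_mD(g_m\|g_{m,j})\Big].\tag{A.3}$$

The divergence on the right is the integral in Condition 3(b), with $s=\hat s_{m,j}/s_m$ and $v=[\widehat\Delta_j(\mathbf U_{m_t})-\mu_m]/s_m$. Here $\underline\sigma/\overline\sigma\le s\le\overline\sigma/\underline\sigma$ and $|v|\le4A/\underline\sigma$. That condition, followed by (A.1) and the reverse triangle inequality in $\mathbb R^2$, gives
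$$\begin{aligned}D(g_m\|g_{m,j})&\lesssim[\mu_m-\widehat\Delta_j(\mathbf U_{m_t})]^2+(s_m-\hat s_{m,j})^2\\&\lesssim h^2+(\Delta-\widehat\Delta_j)^2(\mathbf U_{m_t})+(\sigma_t-\hat\sigma_{t,j})^2(\mathbf U_{m_t})+(\sigma_c-\hat\sigma_{c,j})^2(\mathbf U_{m_c}).\end{aligned}\tag{A.4}$$

*The cells.* The selection in Step 2 sees the covariates only through their cell memberships. Given these memberships and the selected indices, a covariate selected in a cell $Q$ therefore has its group's distribution conditioned on $Q$. Its density on $Q$ is at most $\overline c/(\underline c\,h^p)$. Each cell supplies at most one pair, so for every function $G$ fixed under $\mathbb E_0$,
$$h^p\,\mathbb E_0\sum_mG^2(\mathbf U_{m_t})\le\frac{\overline c}{\underline c}\sum_Q\int_QG^2(\mathbf u)\,d\mathbf u\le\frac{\overline c}{\underline c^2}\|G\|_2^2,\tag{A.5}$$
and likewise for $\mathbf U_{m_c}$. Insert (A.4) into (A.3), and use (A.5) and $h^p\widetilde n_2\le1$, to obtain
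$$h^p\,\mathbb E_0\sum_me_m^2\lesssim h^p\log\frac1{\omega_j}+h^2+R_j.\tag{A.6}$$

By (1), any given cell lacks a pair with conditional probability at most
$$2(1-\underline c\,h^p)^{n_2^*}\le2e^{-\underline c\,h^pn_2^*}\le2(n_2^*)^{-2}.\tag{A.7}$$
On such a cell the squared error is $\Delta^2\le4A^2$. On $\mathcal U_m$, whose $P_{\mathbf U}$-measure is at most $\overline c\,h^p$, the squared error is at most $2e_m^2+8(pLh)^2$ by (A.1). Integrating over $\mathcal U$ and applying (A.6) gives
$$\mathbb E_0\|\Delta-\widetilde{\widetilde\Delta}_\pi\|_2^2\lesssim h^2+(n_2^*)^{-2}+h^p\log\frac1{\omega_j}+R_j.\tag{A.8}$$

*The group sizes.* The loss never exceeds $16A^2$. Because (3) contains the term $C/n_2$, we may assume that $n_2$ exceeds a constant depending on $a,b,\underline c$.

Put $\gamma=\min(a,1-b)$. Given the labels before permutation, $n_{t_2}$ and $n_{c_2}=n_2-n_{t_2}$ are hypergeometric, with means at least $\gamma n_2$ and variance at most $n_2/4$. By Chebyshev's inequality, the event $n_2^*<\gamma n_2/2$ has probability at most $1/(\gamma^2n_2)$. It contributes at most $16A^2/(\gamma^2n_2)$ to the risk.

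Outside this event (1) defines $h$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$ gives
$$h^p\le\frac{2^{p+2}}{\underline c\,\gamma}\cdot\frac{\log n_2}{n_2}.$$
Substitute this bound and $n_2^*\ge\gamma n_2/2$ into (A.8). Taking expectations and then the infimum over $j$ proves (3). ∎
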